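# Geometric Power Ramping Stabilizes Exponential Backoff: The Exact Scalability Limit of Single-Cell and Lattice Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in a random access uplink can answer a failed attempt by backing off or by raising its power. On the collision channel with an infinite population, every backoff protocol is unstable at every positive arrival rate. This paper shows that a geometric power ramp restores stability under SINR capture, and it determines the exact limit. We consider Poisson arrivals, one packet per device, Rayleigh fading and path-loss inversion, in an isolated cell or in an infinite lattice of base stations. A device starts from a random power offset and multiplies its power by $r>1$ after each failure, without a cap. Its mean backoff time grows faster than any polynomial and at most exponentially, as in binary exponential backoff. We prove that there is a threshold $\lambda^*>0$, given by a one-dimensional stochastic geometry equation. Below it, delay and energy per packet have finite moments of all orders. Above it, the backlog of every cell diverges almost surely. No independence approximation is used, and $\lambda^*$ does not depend on the backoff. In an isolated cell with SINR threshold at least 0 dB, $\lambda^*$ tends to the perfect-scheduling rate of one packet per slot as $r\to\infty$. Ramps whose step ratio tends to one are unstable at every positive rate.

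**Index Terms:** IoT, random access, power ramping, exponential backoff, capture, stability, stochastic geometry.

## I. Introduction

Cellular uplinks for the Internet of Things (IoT) must serve very many devices without scheduling them. Gharbieh, ElSawy, Bader and Alouini [1] asked how much traffic such an uplink can carry, and whether power ramping or backoff raises this limit. In their model, ramping can enlarge the stability region and backoff does not. Their analysis treats the interference as independent across slots, so it cannot detect a rare burst that builds a self-sustaining backlog. Necessary and sufficient conditions for static Poisson networks are given separately in [2]. Exact thresholds are known when links adapt their rates to the interference instead of retransmitting [3], [4].

The standard test of scalability is the infinite-population model, in which each packet belongs to a new device [5]. In this model, bursts are decisive. Aldous [6] proved that binary exponential backoff on the collision channel is unstable at every positive rate, and Goldberg and Lapinskas [7] recently extended this to all backoff protocols. With capture, uncontrolled ALOHA is stable below the limiting capture probability of a large collision [8]. For i.i.d. received powers, however, this probability is positive only if the power has infinite mean (see [9]).

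Power that increases with the number of failures has been studied for a few attempts under a deadline [10]. It has also been studied for saturated stations [11], where small steps were found to cause a throughput collapse. To our knowledge, neither stability nor a stability threshold has been proved for ramping with an infinite population.

This paper combines the two mechanisms compared in [1] and finds the stability threshold of the resulting system, with all its correlations in space and time.

### A. Methodology, Contribution, and Organization

A jam fills all power levels up to some height, and packets escape mainly near its top. The top is occupied by packets with long backoff times, so the interference there is concentrated. Hence a deterministic equation decides whether the top rises or falls. An induction over its height then yields statements valid for all time.

We borrow the jammed comparison system from [6], the construction of the stationary regime from [12], and the recursion with a pinned half-line from the theory of spreading speeds [13]. The receding front resembles the decoding wave of spatially coupled codes [14]. For the model of Section II, the contributions are as follows.

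- We find the exact stability threshold of an isolated cell and of an infinite lattice network (Theorem 1).
- We show that the same threshold governs the packet loss of long finite ramps (Corollary 1).
- We show that ramps whose step ratio tends to one fail at every rate (Corollary 2).
- We show that Poisson base stations have threshold zero under full path-loss inversion, while bounded link lengths give stability at small rates (Corollary 3).
- We bound the threshold and find its behavior for small and large power steps (Theorem 2).

Section II gives the model and Section III the analytical tools. Section IV states the stability results, Section V evaluates the threshold, and Section VI concludes.

## II. System Model and Assumptions

### A. Spatial & Physical Layer Parameters

We consider two layouts, each with a base station (BS) at the origin. In the *isolated cell*, one BS serves a bounded region $E\subset\mathbb R^2$ of unit area. In the *lattice network*, $E=\mathbb R^2$ and the BSs form a lattice whose Voronoi cells have unit area.

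A device at $y$ uses its nearest BS $z(y)$, and $V_z$ denotes the cell of $z$. The path-loss exponent is $\eta>2$, and each device inverts its own path loss. Its mean received power at $z$, relative to that at $z(y)$, is therefore

$$w(y,z)=\Big(\frac{|y-z(y)|}{|y-z|}\Big)^{\eta}\le\min\{1,C|y-z|^{-\eta}\}.\tag{1}$$

Fading gains are i.i.d. unit-mean exponentials across links and slots. The noise power is $\sigma^2>0$. An attempt succeeds if its signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$.

### B. MAC Layer Parameters

The network is empty before slot 0. At the start of each slot $t\ge0$, new packets arrive as an independent Poisson process of intensity $\lambda$ on $E$. Each packet has its own device and leaves when it succeeds. The only feedback is the acknowledgement of that success.

A packet that has failed $k$ times is in *stage* $k$. On arrival it draws an offset $\xi$ uniformly from $[0,1)$, and its *level* is $u=k+\xi$. In each slot it transmits with probability $p_k=1/W_k$, with mean received power $\rho r^{u}$ at its own BS. Here $r>1$. Throughout, we assume that for some constant $b$,

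$$1\le W_k\le W_{k+1}\le bW_k,\qquad W_k/k^m\to\infty\ \text{ for every } m.\tag{2}$$

Binary exponential backoff is the case $W_k=2^k$.

Give each packet its own transmission decisions and fading gains in advance. By induction on slots, adding packets can only delay the departure of the others. In particular, the real population is contained in that of the *jammed system*, in which every attempt fails. The jammed population is Poisson, and its stage-$k$ intensity is at most $\lambda W_k\,dy\,d\xi$.

## III. Outline of the Analytical Framework

We write $c,C$ for positive constants that may change from line to line. A quantity is *negligible* in $k$ if, for every $m$, it is at most $\exp(-k^m)$ for all large $k$. Such bounds are uniform apart from constants declared fixed, and they survive union bounds over $e^{O(k)}$ events.

We use Bernstein's inequality in the following form. If $Z$ is the sum of a function with values in $[0,\alpha]$ over a Poisson process, then

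$$\mathbb P\{|Z-\mathbb EZ|>x\}\le2\exp\Big(-\frac{x^2}{2\alpha(\mathbb EZ+x)}\Big).\tag{3}$$

### A. Queueing Analysis

Let $\mathcal F_t$ be the history just after the arrivals of slot $t$. Let $q_i(t)$ be the probability that packet $i$ fails, given $\mathcal F_t$ and given that it transmits in slot $t$. For integrable $g:E\times[0,1)\to[0,1]$, define

$$X_k^t(g)=p_k\sum_{i\text{ in stage }k}g(y_i,\xi_i),\qquad I_k^t(g)=p_k\sum_{i\text{ in stage }k}g(y_i,\xi_i)q_i(t).$$

These are the weighted rates of attempts and of failures in stage $k$. The first lemma says that the failure rate of one stage becomes the attempt rate of the next.

**Lemma 1.** Fix $B\ge1$. Let $a\in[0,B]$, $\varepsilon\in(0,1)$, $t_0<t$ and $p=p_{k+1}\le1/2$. Put $x_s=X_{k+1}^s(g)$ and $d=e^{-p(t-t_0)/2}$. Given $\mathcal F_{t_0}$, each implication below fails with probability at most $\exp(-c\varepsilon^2/p)$, where $c$ depends only on $B$.

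(a) If $X_k^s(g)\le B$ and $I_k^s(g)\le a$ for $t_0\le s<t$, then $x_t\le a+d\,x_{t_0}+\varepsilon$.

(b) Suppose that for $t_0\le s<t$, some set of stage-$k$ packets determined by $\mathcal F_s$ contributes at most $B$ to $X_k^s(g)$ and at least $a$ to $I_k^s(g)$. Then $x_t\ge(1-d)a-\varepsilon$.

*Proof:* See Appendix A.

The second lemma chains many stages together. Put $\tau_k=\lceil k^7W_k\rceil$.

**Lemma 2.** Fix $B\ge1$. Let $k/4\le j\le k$ and let $Q:\mathbb R\to[1/B,1]$ be measurable. Suppose that $g$ vanishes for $y$ outside a set of area at most $e^{Bk}$, and that

$$a:=\lambda\iint g(y,\xi)\prod_{l=j}^{k-1}Q(l+\xi)\,d\xi\,dy\le B.$$

The hypotheses below refer to all slots $s\in[t-\tau_k,t)$ and all packets in the cells that meet this set. Each implication fails with probability negligible in $k$.

(a) If $q_i(s)\le Q(u_i)$ in stages $j,\dots,k-1$, then $X_k^t(g)\le a+k^{-2}$.

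(b) Assume that there are at most $B$ such cells, of total area at most $B$, and that $t\ge\tau_k$. If $q_i(s)\ge Q(u_i)$ in stages $j,\dots,k-1$ and $q_i(s)\ge1-e^{-k/B}$ in stages below $j$, then $X_k^t(g)\ge a-k^{-2}$. This bound also holds conditionally on $\mathcal F_{t-\tau_k}$.

*Proof:* See Appendix B.

### B. Stochastic Geometry Analysis for the Failure Probability

Put $\psi(x)=x/(1+x)$. Summing over the packets present in slot $t$, define

$$Y_t(z,u)=\sum_i p_{k_i}\,\psi\big(\theta r^{u_i-u}w(y_i,z)\big).$$

Since $\psi$ is increasing and concave with $\psi(0)=0$,

$$r^{-x}\,Y_t(z,u)\le Y_t(z,u+x)\le Y_t(z,u)\qquad(x\ge0).\tag{4}$$

For $u\ge0$, every term of $Y_t(z,u)$ is at most $\alpha(u)=\max\{p_{\lfloor u/2\rfloor},\theta r^{-u/2}\}$. By (2), $\alpha(u)$ decays faster than any power of $u$.

**Lemma 3.** Let packet $i$ be in $V_z$, in stage $k$ and at level $u$. With $\nu=\theta\sigma^2/\rho$,

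$$1-e^{p_k-Y_t(z,u)}\le q_i(t)\le1-e^{-Y_t(z,u)}+\alpha(u)+\nu r^{-u}.$$

*Proof:* Let $a_j$ be the terms of $Y=Y_t(z,u)$. Averaging over fading and transmission decisions gives

$$1-q_i(t)=e^{-\nu r^{-u}}\prod_{j\ne i}(1-a_j).$$

The product is at most $e^{a_i-Y}$, and $a_i\le p_k$. If $\alpha=\alpha(u)<1$, the product is at least $e^{-Y/(1-\alpha)}$, which is at least $e^{-Y}-\alpha$ by the weighted AM–GM inequality. If $\alpha\ge1$, the upper bound on $q_i(t)$ is trivial. ∎

The geometry enters only through the kernel

$$\varphi(x)=\int_E\psi\big(x\,w(y,0)\big)\,dy.$$

It is increasing and concave, and $\psi(x)\le\varphi(x)\le Cx$. For the isolated cell, $\varphi=\psi$.

### C. The Iterative Solution

For $S:[0,\infty)\to[0,\infty]$, define

$$F_S(v)=\prod_{1\le l\le v}\big(1-e^{-S(v-l)}\big),\qquad(\mathcal TS)(u)=\int_{\mathbb R}F_S(v)\,\varphi(\theta r^{v-u})\,dv.$$

The product is over integers $l$, so $F_S(v)=1$ for $v<1$. One may read $e^{-S(u)}$ as the success probability at level $u$, and $F_S(v)$ as the probability of reaching level $v$ when all negative levels are jammed. Define

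$$\boxed{\ \lambda^*=\sup\{\lambda>0:\ S=\lambda\mathcal TS\text{ has a finite solution on }[0,\infty)\}.\ }\tag{5}$$

The map $\mathcal T$ is monotone and is continuous along increasing sequences. Hence the following are equivalent:

- a finite solution exists;
- some finite $S$ satisfies $\lambda\mathcal TS\le S$;
- the iteration $S\leftarrow\lambda\mathcal TS$, started from $0$, stays bounded.

Every finite solution is positive, obeys the analogue of (4), and tends to $0$ by dominated convergence. Its $F_S$ is nonincreasing and tends to $0$.

**Remark 1.** Equation (5) is of the same type as the ramping fixed point in [1]. The difference is the jammed half-line: (5) asks whether an arbitrarily deep jam recedes. This matters. At constant power, the usual balance equation $\lambda=xe^{-\nu-x\varphi(\theta)}$ has a solution for small $\lambda$, yet the network collapses by Corollary 2.

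### D. Performance Metrics

Start the network at time $-T$ and let $T\to\infty$. The populations increase to a stationary regime. This regime obeys the same rules, because the interference converges monotonically and the SINR equals $\theta$ with probability zero. Let $N$ be the number of attempts of a typical packet in this regime.

The network is *stable* if its mean stationary backlog per cell is finite, and the delay and total transmit energy of a typical packet have finite moments of all orders. It *collapses* if, started empty, almost surely every cell has backlog $t^{1-o(1)}$ at time $t$.

## IV. Performance Analysis

### A. Geometric Ramping

**Theorem 1.** Consider the isolated cell or the lattice network, with $r>1$ and any backoff satisfying (2). Then $0<\lambda^*<\infty$, and the following hold.

(a) If $\lambda<\lambda^*$, the network is stable, and $\mathbb P\{N>k\}$ decays faster than every exponential in $k$. In the isolated cell, the empty state is positive recurrent.

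(b) If $\lambda>\lambda^*$, the network collapses.

*Proof:* Parts (a) and (b) are proved in Appendices C and D. The bounds on $\lambda^*$ follow from Theorem 2(a) below.

The threshold depends only on $r$, $\theta$ and $\varphi$. It is unaffected by the backoff, the noise and the initial power. Positive recurrence of the empty state is the property that fails for all backoff protocols on the collision channel [7].

Real devices have a peak power. The next result shows that $\lambda^*$ also governs that case.

**Corollary 1.** In the setting of Theorem 1, drop each packet after $M$ failed attempts. If $\lambda<\lambda^*$, the stationary fraction of dropped packets decays faster than every power of the peak level $\rho r^M$. If $\lambda>\lambda^*$, it stays bounded away from zero as $M\to\infty$.

### B. Other Ramps

Write $\lambda^*(\theta)$ to show the dependence on the SINR threshold.

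**Corollary 2.** Consider either layout, with a backoff satisfying (2).

(a) Without random offsets, that is, with powers $\rho r^k$, the network is stable for $\lambda<\lambda^*(\theta r)$ and collapses for $\lambda>\lambda^*(\theta/r)$.

(b) Replace $\rho r^u$ by a positive nondecreasing function $\rho(u)$ with $\rho(u+1)/\rho(u)\to1$. Then the network collapses for every $\lambda>0$.

Thus any fixed step in decibels stabilizes binary exponential backoff at some positive rate. Power that grows polynomially in the number of failures does not.

### C. Other Layouts

**Corollary 3.** Use the protocol of Theorem 1.

(a) If the BSs form a homogeneous Poisson process, the network collapses for every $\lambda>0$.

(b) For every $R_0>0$ there is $\lambda_0>0$ with the following property. In any locally finite layout that admits only packets within distance $R_0$ of their BS, the mean backlog per unit square is bounded uniformly in space and time whenever $\lambda<\lambda_0$.

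*Proof of Corollaries 1–3:* See Appendix E.

In (a), one oversized cell ramps without limit and eventually jams every other cell.

## V. Explicit Results & Design Insights

Put $\Phi(x)=\int_0^x\varphi(s)\,ds/s$. For the isolated cell, $\Phi(x)=\ln(1+x)$.

**Theorem 2.** The threshold (5) has the following properties.

(a) In both layouts,

$$0<\sup_{s>0}\frac{s\,\big(r-(r-1)e^{s}\big)\ln r}{\Phi(\theta r)}\le\lambda^*\le\frac1{\varphi(\theta)}.$$

In the isolated cell, also

$$\lambda^*\ge\frac{\ln r}{\ln(1+\theta r)+(e-1)\ln r}.$$

(b) In both layouts, as $r\downarrow1$,

$$\lambda^*\sim\frac{\ln r\cdot\ln(1/\ln r)}{\Phi(\theta)}.$$

(c) As $r\to\infty$, $\lambda^*\to1$ in the isolated cell if $\theta\ge1$, and $\lambda^*\to0$ in the lattice network.

*Proof:* See Appendix F.

For example, take an isolated cell with $\theta=1$ and binary exponential backoff. Doubling the power after each failure gives stability at $0.3$ packets per slot, whereas constant power gives collapse at every rate.

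For $\theta\ge1$, no scheduler can deliver more than one packet per slot. By (c), a large enough step sustains any smaller rate, using only acknowledgements and with finite energy moments. In a lattice, large steps jam the neighboring cells, so the threshold vanishes at both extremes of $r$.

## VI. Conclusions

For an infinite population in an isolated cell or a lattice, geometric power ramping makes exponential backoff stable, and equation (5) gives the exact limit. Within the class (2), the backoff does not move this limit, so scalability is determined by the ramp. The results do not cover the critical rate $\lambda=\lambda^*$ or devices with packet buffers. They also exclude bounded backoff, which includes the persistent ramping scheme of [1].

## Appendix

### A. Proof of Lemma 1

Fix a slot $s$ in which the hypothesis holds, and condition on $\mathcal F_s$. Let $A$ be the sum of $g$ over the stage-$k$ packets that transmit and fail. In case (b), count only packets in the chosen set. Let $D$ be the sum of $g$ over the stage-$(k+1)$ packets that transmit. Then $x_{s+1}=x_s+p(A-D)$ in case (a), and $x_{s+1}\ge x_s+p(A-D)$ in case (b).

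Transmission decisions are independent, so $\mathbb Ee^A\le e^{2B}$. For $|\beta|\le1/4$ we have $e^{2\beta A}\le1+2\beta A+16\beta^2e^A$. Hence

$$\mathbb Ee^{2\beta A}\le e^{2\beta\mathbb EA+C\beta^2},\qquad\mathbb Ee^{-2\beta D}\le e^{(-2\beta+4\beta^2)x_s}.$$

Take $\beta>0$ in case (a) and $\beta<0$ in case (b), so that $\beta\,\mathbb EA\le\beta a$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[e^{\beta x_{s+1}/p}\mid\mathcal F_s\big]\le\exp\big(\beta(1-p+2p\beta)x_s/p+\beta a+C\beta^2\big).\tag{6}$$

Now fix $\beta$, and put $\varrho=1-p+2p\beta\in(0,1-p/2]$ and $\beta_s=\beta\varrho^{t-s}$. Apply (6) with $\beta_{s+1}$. Since $\beta_{s+1}^2\le\beta\beta_{s+1}$, the coefficient of $x_s$ is at most $\beta_s/p$.

Let $H$ be the event that the hypothesis holds throughout. Iterating and summing the geometric series gives

$$\mathbb E\big[\mathbf 1_He^{\beta x_t/p}\mid\mathcal F_{t_0}\big]\le\exp\Big(\frac\beta p\big[\varrho^{t-t_0}x_{t_0}+(1-\varrho^{t-t_0})a\big]+\frac{C'\beta^2}p\Big),$$

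where $C'\ge2$ depends only on $B$. Markov's inequality with $|\beta|=\varepsilon/(2C')$, together with $\varrho^{t-t_0}\le d$, proves both claims. ∎

### B. Proof of Lemma 2

Put $\varepsilon=k^{-4}$, $\Delta=\lceil k^2W_k\rceil$, and

$$g_l(y,\xi)=g(y,\xi)\prod_{m=l}^{k-1}Q(m+\xi),\qquad J_l=[t-(k-l)\Delta,\,t].$$

For $l=j,\dots,k$ and all $s\in J_l$, we show that $X_l^s(g_l)\le a+2(l-j+1)\varepsilon$ in case (a), and that $X_l^s(g_l)\ge a-2(l-j+1)\varepsilon$ in case (b). The case $l=k$ is the lemma. There are $e^{O(k)}$ pairs $(l,s)$, so we may discard a negligible event for each pair.

*Induction step.* Apply Lemma 1 to $g_{l+1}$ over the $\Delta$ slots before $s\in J_{l+1}$, with $B(B+1)$ in place of $B$. Here $d\le e^{-k^2/2}$. The exceptional probability is at most $\exp(-ck^{-8}W_j)$, which is negligible.

In case (a), the hypothesis gives $I_l(g_{l+1})\le X_l(g_l)$ and $X_l(g_{l+1})\le BX_l(g_l)$. By the jammed system and (3), we may assume $x_{t_0}\le(\lambda+1)e^{Bk}$. Thus $d\,x_{t_0}\le\varepsilon$.

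In case (b), select stage-$l$ packets in a fixed order until their contribution to $X_l(g_l)$ reaches the inductive lower bound. They contribute at least that much to $I_l(g_{l+1})$, and at most $B(B+1)$ to $X_l(g_{l+1})$. Also $da\le\varepsilon$. In both cases the step loses at most $2\varepsilon$.

*Base case for (a).* The jammed version of $X_j^s(g_j)$ has mean at most $a$ and terms at most $p_j$. Apply (3).

*Base case for (b).* Put $\Delta'=\lceil k^6W_j\rceil$. Call a packet *fresh* if it arrives in the cells under consideration during $(s-\Delta',s]$. Fresh arrivals are independent of $\mathcal F_{t-\tau_k}$.

A jammed packet makes its stage-$j$ attempt within $\Delta'$ slots with probability at least $1-(j+1)W_j/\Delta'$, by Markov's inequality. Hence the fresh jammed packets contribute mean $a-O(k^{-5})$ to $X_j^s(g_j)$. By (3), they contribute at least $a-\varepsilon$ outside a negligible event.

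It remains to subtract the fresh packets that succeed below stage $j$. By (3), we may assume that in each slot of the window the fresh jammed packets below stage $j$ satisfy $\sum p_{k_i}\le e^{k/(2B)}$. In a slot where this bound and the hypothesis hold, the conditional probability that any of them succeeds is at most $e^{-k/(2B)}$.

The number of such slots containing a success is therefore dominated by a binomial variable with parameters $\Delta'$ and $e^{-k/(2B)}$. It exceeds $k^{-5}W_j$ with negligible probability. A successful packet takes a share above $\theta/(1+\theta)$ of the power received at its BS, so each BS decodes at most $1+1/\theta$ packets per slot. The total loss in $X_j^s(g_j)$ is thus $O(k^{-5})\le\varepsilon$. ∎

### C. Proof of Theorem 1(a)

**Step 1: an upper profile.** Choose $\lambda'>\lambda$ with a finite solution $S_0=\lambda'\mathcal TS_0$. Fix $h\in(0,1)$ with $r^{2h}<\lambda'/\lambda$. Let $\gamma>0$ be small, with $2\gamma\le(2r)^{-2}$. Choose $u_\gamma$ with $S_0(u_\gamma)=\gamma$, and put $S=\max\{S_0,\gamma\}$.

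We have $F_S=F_{S_0}$ up to $u_\gamma+1$. For $v\in(u_\gamma,u_\gamma+1]$ and integers $m\ge1$, we have $F_S(v+m)\le\gamma^mF_{S_0}(v)$. Since $\varphi(r^mx)\le r^m\varphi(x)$, it follows that $\mathcal TS\le\mathcal TS_0/(1-\gamma r)$. Hence $\lambda\mathcal TS<r^{-2h}S$ for every sufficiently small $\gamma$.

For $\delta\in(0,1)$, put

$$Q(v)=\begin{cases}1,&v<0,\\ \min\{1,(1+\delta)(1-e^{-S(v)})\},&v\ge0,\end{cases}\qquad G(v)=\prod_{l\ge1}Q(v-l).$$

Then $Q\le2\gamma$ on $[u_\gamma,\infty)$. Let $\Gamma=h\mathbb Z\cap[0,u_\gamma+h]$. By dominated convergence, we can fix $\delta$ so that

$$\lambda\int G(v)\,\varphi(\theta r^{v-u})\,dv<r^{-2h}S(u)\qquad(u\in\Gamma).\tag{7}$$

Let $\mathcal U(z,t,K)$ be the event that $Y_t(z,K+v)\le S(v)$ for all $v\ge0$. For large $K$, Lemma 3 shows that on this event every packet in $V_z$ has $q_i(t)\le Q(u_i-K)$. Moreover, by (4) and the monotonicity of $S$, the event $\mathcal U(z,t,K-h)$ follows from

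$$Y_t(z,K+u)\le r^{-2h}S(u)\qquad(u\in\Gamma).\tag{8}$$

**Step 2: lowering the profile.** Fix a horizon $T$ and put

$$\pi(K)=\sup_{z,\ t\le T}\mathbb P\{\mathcal U(z,t,K)\text{ fails}\}.$$

No constant below depends on $T$. For $u\in\Gamma$, write

$$Y_t(z,K+u)=\sum_kX_k^t(g_k),\qquad g_k(y,\xi)=\psi\big(\theta r^{k+\xi-K-u}w(y,z)\big).$$

By (1), there is a constant $D$ such that the *far part* of $g_k$, where $|y-z|>e^{Dk}$, has integral at most $Ce^{-k}$. The remaining *near part* meets $e^{O(k)}$ cells. Put $j=\lfloor K\rfloor$ and split the sum into three pieces.

1. *Stages below $j$, and all far parts.* Bound these by the jammed system. The terms are at most $\alpha(K)$. By (3), outside a negligible event the sum is at most $\lambda\int_{-\infty}^{j-K}\varphi(\theta r^{v-u})\,dv+o(1)$. On this range, $G=1$.

2. *Near parts with $j\le k\le4j$.* Apply Lemma 2(a) with base stage $j$ and the function $Q(\cdot-K)$. Its hypothesis follows from $e^{O(K)}$ events $\mathcal U(\cdot,\cdot,K)$. Stage $k$ contributes at most $\lambda\int_{k-K}^{k+1-K}G(v)\varphi(\theta r^{v-u})\,dv+k^{-2}$.

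3. *Near parts with $k>4j$.* Apply Lemma 2(a) with base stage $\lceil k/2\rceil$ and the constant function $2\gamma$. Its hypothesis follows from $e^{O(k)}$ events $\mathcal U(\cdot,\cdot,k/2-u_\gamma)$. Here $a\le Cr^k(2\gamma)^{k/2}\le C2^{-k}$, so these stages contribute $o(1)$ in total.

By (7), the three bounds together imply (8) for large $K$. Therefore

$$\pi(K-h)\le e^{CK}\pi(K)+\sum_{k>4\lfloor K\rfloor}e^{Ck}\pi(k/2-u_\gamma)+e^{-K^4}.\tag{9}$$

If $K\ge T+1$, no packet has reached stage $j$, so only the last term is needed. Thus $\pi(K)\le e^{-K^3}$ for all sufficiently large $K$, depending on $T$.

Suppose that this bound holds on $[K,\infty)$. Since $K^3-(K-h)^3\ge2hK^2$ for large $K$, inequality (9) extends it to $[K-h,\infty)$, provided that $K$ exceeds a constant $K_0$ independent of $T$. Downward induction, followed by $T\to\infty$, gives

$$\sup_{z,t}\mathbb P\{\mathcal U(z,t,K)\text{ fails}\}\le e^{-K^3}\qquad(K\ge K_0).\tag{10}$$

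**Step 3: moments.** Put $f_k=\sup_{z,t}\mathbb EX_k^t(\mathbf 1_{V_z})$. This is the stationary rate of stage-$k$ attempts in a cell, so $f_k=\lambda\mathbb P\{N>k\}$.

The mean of $X_{k+1}^{t+1}$ is a convex combination of the means of $X_{k+1}^t$ and $I_k^t$. Hence $f_{k+1}\le\sup_{z,t}\mathbb EI_k^t(\mathbf 1_{V_z})$. On $\mathcal U(z,t,k-u_\gamma)$, the stage-$k$ packets in $V_z$ have $q_i\le2\gamma$. Off this event, use (10), the Cauchy–Schwarz inequality and the jammed system. For large $k$,

$$f_{k+1}\le2\gamma f_k+Ce^{-(k-u_\gamma)^3/2}.$$

Since $\gamma$ can be arbitrarily small, $f_k$ decays faster than every exponential.

The mean backlog is $\sum_kW_kf_k<\infty$, and the energy of a packet is at most $Cr^N$. Its delay is $\sum_{k<N}D_k$, where $D_k$ is geometric with mean $W_k$. The $L^m$ norm of the delay is at most

$$\sum_k\|D_k\|_{2m}\,\mathbb P\{N>k\}^{1/(2m)}<\infty.$$

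Finally, consider the isolated cell. There is a constant $m$ such that, at every time, with probability at least $1/2$ there are at most $m$ packets, all in stages at most $m$. From such a state, with probability bounded below, no packets arrive during the next $m$ slots and the cell empties. The probability of being empty is therefore bounded away from zero. By the renewal theorem, the mean return time is finite. ∎

### D. Proof of Theorem 1(b)

**Step 1: a lower profile.** Fix $\lambda'\in(\lambda^*,\lambda)$. Put

$$A_n=\{y\in E:1/n\le|y|\le n\},\qquad\varphi_n(x)=\int_{A_n}\psi(xw(y,0))\,dy.$$

Choose $n_0$ such that $\varphi_n\ge\psi/2$ for $n\ge n_0$. Define $S_{n_0}=0$ and

$$S_{n+1}(u)=\lambda'\int_{-\infty}^nF_{S_n}(v)\,\varphi_n(\theta r^{v-u})\,dv\qquad(u\in\mathbb R),$$

where $F_{S_n}$ uses only the values of $S_n$ on $[0,\infty)$.

For $n>n_0$, these functions are finite, positive, nonincreasing in $u$ and nondecreasing in $n$. Their limit solves $S=\lambda'\mathcal TS$. Since $\lambda'>\lambda^*$, it follows that $S_n(0)\to\infty$. Keeping only $v\le0$ in the integral for $S_n(-x)-S_n(0)$ gives

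$$S_n(-x)\ge S_n(0)+c_1x\quad(x\ge0),\qquad c_1=\lambda'\psi(\theta)/2.\tag{11}$$

Take $S=S_n$ and $G(v)=\prod_{l\ge1}(1-e^{-S(v-l)})$. By (11),

$$G\ge\Big(1-\frac{e^{-S(0)}}{1-e^{-c_1}}\Big)F_S.$$

Since $S_{n+1}\ge S_n$ and $\lambda>\lambda'$, we can fix a large $n$ and some $h\in(0,1)$ such that

$$\lambda\int_{-\infty}^nG(v)\,\varphi_n(\theta r^{v-u})\,dv\ge r^{4h}S(u)\qquad(u\in\mathbb R).\tag{12}$$

Let $\mathcal L(z,t,K)$ be the event that $Y_t(z,K+v)\ge S(v)$ for all $v\in[-K/8,n]$. It implies the same event for smaller $K$. Let $Y^\circ_t(z,\cdot)$ be the part of $Y_t(z,\cdot)$ due to packets in $z+A_n$. It also satisfies (4). Put $T_K=\tau_{\lceil K+n\rceil}$.

**Step 2: raising the profile.** We claim that the next two implications fail with probability negligible in $K$, conditionally on $\mathcal F_{t-T_K}$.

(i) If $\mathcal L(z',s,K)$ holds for all $s\in[t-T_K,t)$ and all cells $V_{z'}$ meeting $z+A_n$, then $Y_t^\circ(z,K+v)\ge r^{2h}S(v)$ for all $v\in[-K/4,n]$.

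(ii) If $\mathcal L(z,s,K)$ holds for all $s\in[t-T_K,t)$, then $X_k^t(\mathbf 1_{V_z})\ge\lambda|V_z|G(n)/2$ for $k=\lfloor K+n\rfloor-1$.

To prove them, put $j=\lceil K/2\rceil$ and

$$Q(K+v)=1-\exp\big(p_j-S(\max\{v,-K/8\})\big)\qquad(v\le n),$$

and keep $Q$ constant above $K+n$. By Lemma 3 and (11), the hypotheses of Lemma 2(b) hold for each $k\in[j,K+n)$, with a fixed $B$.

For $v\le n$ we have $Q(K+v)\ge1-e^{-S(v)}-O(p_j+e^{-c_1K/8})$, while $1-e^{-S(v)}\ge1-e^{-S(n)}>0$. There are $O(K)$ factors, so

$$\prod_{l=j}^{k-1}Q(l+\xi)\ge(1-o(1))\,G(k+\xi-K)\qquad(k+\xi\le K+n).$$

Taking $g=\mathbf 1_{V_z}$ in Lemma 2(b) proves (ii).

For (i), fix $u\in[-K/4,n]$. Apply Lemma 2(b) to $\psi(\theta r^{k+\xi-K-u}w(y,z))$, restricted to $y\in z+A_n$ and $k+\xi<K+n$. Summing over $k$ gives

$$Y_t^\circ(z,K+u)\ge(1-o(1))\,\lambda\int_{j-K}^nG(v)\,\varphi_n(\theta r^{v-u})\,dv-O(1/K).$$

Extending the integral to $-\infty$ changes it by $O(r^{-K/4})$. By (12) and $S(u)\ge S(n)>0$, the right side is at least $r^{3h}S(u)$ for large $K$, uniformly in $u$. Apply this on a grid of mesh $h$ starting at $-K/4$, and use (4). This proves (i).

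**Step 3: a finite patch sustains itself.** Choose $R>2n$ so large that

$$\frac{h(R-2n)}{2n}\ge d:=\eta\log_r\big(n(R+n)\big).$$

The *patch* consists of the BSs with $|z|\le R$. In the isolated cell it is just the origin. Put $K_z=K-h|z|/(2n)$. Let $\mathcal P(t,K)$ be the event that $\mathcal L(z,t,K_z)$ holds throughout the patch. We claim that, outside an event that is conditionally negligible given $\mathcal F_{t-T_K}$,

$$\mathcal P(s,K)\text{ for all }s\in[t-T_K,t)\quad\Longrightarrow\quad\mathcal P(t,K+h).\tag{13}$$

First let $|z|\le R-2n$. A cell meeting $z+A_n$ has its BS $z'$ within $2n$ of $z$. Thus $z'$ is in the patch and $K_{z'}\ge K_z-h$. Apply (i) at height $K_z-h$, and then (4). This gives

$$Y_t^\circ(z,K_z+h+v)\ge S(v)\qquad\big(-(K+h)/8\le v\le n\big).$$

Now let $R-2n<|z|\le R$. For $y\in A_n$,

$$\frac{w(y,z)}{w(y,0)}=\Big(\frac{|y|}{|y-z|}\Big)^\eta\ge r^{-d}.$$

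Hence $Y_t(z,u-d)\ge Y_t^\circ(0,u)$ for all $u$. Since $K_z\le K-d$, the bound already proved at the origin gives

$$Y_t(z,K_z+h+v)\ge Y_t^\circ(0,K+h+v)\ge S(v).$$

This proves (13).

**Step 4: starting the jam.** Put $K(m)=K(0)+mh$. Consider consecutive time intervals $J_0,J_1,\dots$, where $J_m$ has length $T_{K(m)}$. Suppose that $\mathcal P(t,K(0))$ holds throughout $J_0$. By (13) and induction on slots, $\mathcal P(t,K(m))$ then holds throughout $J_m$ for every $m$, unless an exceptional event occurs.

Take $K(0)$ large. The exceptional events of (13) and (ii) then have total probability at most $1/4$, conditionally on any history up to the first slot of $J_0$.

Put $k_0=\lceil K(0)+n\rceil$, and choose $N_0$ with $N_0p_{k_0}\psi(\theta)\ge S(-K(0)/8)$. If every patch cell contains $N_0$ packets in stage $k_0$, then $\mathcal P(t,K(0))$ holds.

Choose $N_1$ so large that, if every patch cell starts $J_0$ with $N_1$ such packets, then with probability at least $3/4$ each cell has $N_0$ of them that stay silent throughout $J_0$. This starting state can be reached from any history with probability at least some $c_0>0$. Indeed, it suffices that $N_1$ packets arrive in each patch cell, transmit in $k_0$ consecutive slots, and fade so deeply each time that noise alone makes them fail.

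Consequently, given any $\mathcal F_{t_0}$, the whole growth process occurs with probability at least $c_0/2$. On that event, let $t\in J_{m+1}$ and $k=\lfloor K(m)+n\rfloor-1$. By (ii), the cell $V_0$ contains at least $cW_k$ packets. By (2),

$$t-t_0=O(k^8W_k)=W_k^{1+o(1)}.$$

So the backlog of $V_0$ is at least $t^{1-o(1)}$. Lévy's zero–one law shows that this holds almost surely. By translation, it holds in every cell. The matching upper bound follows by counting arrivals. ∎

### E. Proofs of Corollaries 1–3

*Corollary 1.* By monotonicity, the dropped fraction is at most $\mathbb P\{N>M\}$ in the system without dropping. This proves the first claim.

For the second, choose $K(0)$ in a fixed interval of length $h$ so that $K(m)+n=M$ for some $m$. Up to the first slot $t$ of $J_{m+1}$, Appendix D uses only stages below $M$, so it applies to the system with dropping. With probability bounded below independently of $M$, both $\mathcal L(0,t,K(m))$ and $X_{M-1}^t(\mathbf 1_{V_0})\ge c$ hold. By Lemma 3, the stage-$(M-1)$ packets in $V_0$ then have $q_i\ge1-e^{p_{M-1}-S(n)}$. The starting time $t_0$ is arbitrary, so the drop rate is bounded below at all large times.

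*Corollary 2(a).* Give the packets fictitious uniform offsets. The true power ratio $r^{k_j-k_i}$ lies within a factor $r$ of $r^{u_j-u_i}$. Hence the upper bound of Lemma 3 holds with $\theta r$ in place of $\theta$, and the lower bound holds with $\theta/r$. Appendix C uses only the upper bound, and Appendix D uses only the lower bound.

*Corollary 2(b).* Fix any $r>1$. For all large $u$ and all $v\ge0$,

$$\rho(v)/\rho(u)\ge\tfrac12\min\{1,r^{v-u}\}.$$

Count only interferers in the packet's own cell. At large levels, the lower bound of Lemma 3 then holds with $\psi$ replaced by $\tilde\psi(x)=\psi(\min\{x,\theta\}/2)$. At smaller levels, the failure probability is at least the bound for any such large level.

The function $\tilde\psi$ is concave and nondecreasing, with $0<\tilde\psi(x)\le\min\{x,1\}$ for $x>0$. These are the only properties of $\psi$ needed in Appendix D for a single cell. So the cell collapses above the threshold (5) of the kernel $\tilde\psi$. By (15) below, that threshold tends to zero as $r\downarrow1$.

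*Corollary 3(a).* Almost surely, all Poisson–Voronoi cells are bounded and their areas are unbounded. Fix such a layout. Choose a cell $V_0$, with its BS taken as the origin, for which $\lambda|V_0|$ exceeds the threshold of the isolated cell.

Run Appendix D with $A_n$ restricted to $V_0$, so that the limiting kernel is $|V_0|\psi$. For any other BS $z$, use the patch $\{0,z\}$ with $K_z=K-\eta\log_r(n(|z|+n))$. The first case of Step 3 applies to the origin and the second applies to $z$. Statement (ii) gives the backlog bound in both cells.

*Corollary 3(b).* Assign each packet to the point $z\in\mathbb Z^2$ nearest to its position. Its BS lies within $R_0+1$ of $z$. The relative gain from any admitted device at $y$ to that BS is at most

$$\bar w(y,z)=\min\Big\{1,\Big(\frac{R_0}{(|y-z|-R_0-1)_+}\Big)^\eta\Big\}.$$

The upper bound of Lemma 3 therefore holds with $\bar w$ in place of $w$. This function satisfies the inequality in (1), and the arrival intensity is at most $\lambda$. The bounds on $f_k$ in Appendix C now apply with unit squares as cells. Take $\lambda_0$ to be the threshold (5) for the kernel of $\bar w$. It is positive by the lower bound in Appendix F. ∎

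### F. Proof of Theorem 2

The first two arguments use only that $\varphi$ is concave and nondecreasing, with $0<\varphi(x)\le Cx$ for $x>0$.

*Lower bounds.* Take $S\equiv s$ and put $q=1-e^{-s}$. Then $F_S(v)=\sum_{m\ge0}(1-q)q^m\mathbf 1\{v<m+1\}$, so

$$\mathcal TS\le\mathcal TS(0)=\frac1{\ln r}\sum_{m\ge0}(1-q)q^m\,\Phi(\theta r^{m+1}).\tag{14}$$

When this is finite, $\lambda^*\ge s/\mathcal TS(0)$. The inequality $\Phi(r^mx)\le r^m\Phi(x)$ gives the general lower bound in (a), which is positive for small $s$. For the isolated cell, take $s=1$ and use $\Phi(\theta r^{m+1})\le\ln(1+\theta r)+m\ln r$.

*Upper bounds.* Let $S=\lambda\mathcal TS$ be finite, and put $F=F_S$. Keeping only $v\le u$ in the integral for $S(u-x)-S(u)$ gives

$$S(u-x)-S(u)\ge\lambda F(u)\varphi(\theta)x.$$

The function $S$ is locally Lipschitz, so $-S'\ge\lambda\varphi(\theta)F$ almost everywhere. Multiply by $e^{-S}$, use $F(u)e^{-S(u)}=F(u)-F(u+1)$, and integrate from $0$ to $u$. This yields

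$$\lambda\varphi(\theta)\int_u^{u+1}(1-F(v))\,dv\le e^{-S(u)}.$$

Letting $u\to\infty$ gives $\lambda\varphi(\theta)\le1$, which completes (a).

Now let $\gamma\in(0,1/2)$, and let $u$ be the first point where $S(u)\le\ln(1/(\gamma\lambda\varphi(\theta)))$. If $u=0$, then $F(u+1/2)=1$. Otherwise equality holds at $u$, and the last display gives $F(u+1/2)\ge1-2\gamma$. Keeping only $v\le u+1/2$ in $\mathcal TS(u)$, we obtain

$$(1-2\gamma)\,\lambda\,\frac{\Phi(\theta\sqrt r)}{\ln r}\le\ln\frac1{\gamma\lambda\varphi(\theta)}.\tag{15}$$

*Small steps.* Take $s=(1-\gamma)\ln(1/\ln r)$ in (a). Then $(r-1)e^s\to0$ as $r\downarrow1$, which gives the asymptotic lower bound in (b) up to a factor $1-\gamma$. In particular, $\lambda^*>\ln r$ for $r$ near $1$. Substituting $\lambda\ge\ln r$ on the right of (15) gives the matching upper bound up to a factor $1/(1-2\gamma)$. Let $\gamma\to0$.

*Large steps.* In the lattice network, $\varphi$ is unbounded. Hence $\Phi(\theta\sqrt r)/\ln r\to\infty$, and (15) forces $\lambda^*\to0$.

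For the isolated cell, fix $\lambda<\lambda'<1$ and define

$$S_0(u)=-\ln(1-\lambda')-\lambda'u\quad(0\le u\le1),\qquad S_0(u+1)=S_0(u)-1+e^{-S_0(u)}.$$

This function is continuous and positive, and it decreases to $0$. Differentiating the recursion gives $-S_0'=\lambda'F_{S_0}$ almost everywhere. Thus $S_0(u)=\lambda'\int_u^\infty F_{S_0}$.

Put $S=\max\{S_0,\gamma\}$ with $\gamma$ small. The geometric tail estimate in Step 1 of Appendix C gives

$$\int_u^\infty F_S\le\frac{S(u)}{\lambda'(1-\gamma)}.$$

This holds first for $u\le u_\gamma$, and then for all $u$ by monotonicity. Since $\varphi=\psi\le1$,

$$\lambda\mathcal TS(u)\le\frac{\lambda}{\lambda'(1-\gamma)}\,S(u)+\frac{\lambda\ln(1+\theta)}{\ln r}.$$

Choose $\gamma$ so that the first coefficient is below $1$. Since $S\ge\gamma$, the right side is at most $S(u)$ for all large $r$. Hence $\liminf_{r\to\infty}\lambda^*\ge1$. If $\theta\ge1$, at most one packet succeeds per slot, so Theorem 1(a) gives $\lambda^*\le1$. ∎
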